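# Bounded queues under set-membership predictive ramp metering: a ramp-closing approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set-membership predictive controller of Li and Savla meters a freeway whose parameters, demand and mainline state are known only up to intervals. Their main theorem states that a long horizon brings the mainline into a terminal box in finite time, after which a local law keeps the queues bounded under constant demand within capacity. We give a short, self-contained proof based on two facts: predicted boxes are nested, and closing the ramps drains them. We keep the original setting (unbounded ramps, known jam densities, valid initial bounds), state its regularity conditions explicitly, and correct one misprint in the predictor. The terminal box may be any positive box that is invariant or free of capacity drop. The first class is the one for which the original argument works. The second contains every box allowed in the throughput statement. Some restriction is necessary: for a box in neither class, we show that no horizon achieves finite-time entry from all initial states.

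## 1 Introduction

Ramp metering limits the flow from the on-ramps onto a freeway. A controller maximizes throughput if it keeps the queues bounded under every demand for which this is possible. Li and Savla [1] address this goal with partial measurements and unknown parameters. Their set-membership predictive controller (Set-PC) applies model predictive control (MPC) to an interval version of the cell transmission model (CTM) with capacity drop. Their main result, [1, Theorem 1], gives finite-time entry into a terminal box and, for constant demand within capacity and a box below the uncongested equilibrium, bounded queues.

The proof in [1] imports a monotonicity lemma for the CTM and reduces the interval model to it case by case. It then establishes enclosure of the true state, convergence to an equilibrium, and recursive feasibility, and expands the value function term by term. It also relies on the claim that every positive terminal box is invariant when the ramps are closed.

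We give a simpler proof, which uses no outside result.

- One slope computation shows that predictions are nested. This replaces the imported lemma and the case analysis, and gives the enclosure at once.
- Closing the ramps is feasible from every estimate. No recursive feasibility argument is needed.
- Keeping the start of an optimal plan and then closing the ramps gives the cost decrease in one inequality.
- The local stage reduces to a linear recursion with nonnegative coefficients.

The invariance claim of [1] is false in general, even for the box recommended there (Remark 3). We prove the theorem for invariant boxes and also, with one additional counting argument, for all boxes free of capacity drop. The throughput statement is thereby obtained for every box it admits. The entry statement, printed in [1] for arbitrary positive boxes, is false in that generality (Proposition 1). We do not treat the separate input-to-state stability result [1, Theorem 2].

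Section 2 reviews related work. Sections 3 and 4 define the model and the controller. Section 5 states the results, Section 6 gives the counterexample, and Section 7 concludes. All proofs are in the Appendix.

We write $[a:b]=\{a,\dots,b\}$ and $[n]=[1:n]$. Vector inequalities are componentwise, and $[a,b]=\{x:a\le x\le b\}$. Terms that refer to a cell outside $[I]$ are omitted.

## 2 Literature Review

### 2.1 Model predictive control

Cost decrease along a shifted plan, followed by a switch to a local law, is the standard dual-mode argument [2, 3], and [1] uses it too. Monotonicity under inclusion comes from interval analysis [4]. Köhler et al. [5] identify it as the property that makes set-membership updates compatible with MPC. Heinlein et al. [6] use it for mixed-monotone models with an invariant terminal box.

That a cost bound forces a long optimal plan to visit a favorable region is familiar from MPC without terminal constraints [7]. Our counting argument adapts this idea so that the horizon does not depend on the queues. Bahari Kordabad et al. [8] characterize cost descent without a terminal control law by comparing consecutive horizons. Lemma 3 provides such a comparison along optimal Set-PC plans.

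### 2.2 Ramp metering

The CTM is due to Daganzo [9]. Its equilibria and monotonicity without capacity drop are studied in [10]. Our slope computation is the usual check that a difference scheme is monotone [11]. Interval estimation of traffic states appears in [12], and monotonicity on congestion-free sets is exploited in [13]. The controller, the interval model, and the idea of draining from the jammed state with closed ramps are those of [1].

## 3 Problem formulation

### 3.1 Traffic flow dynamics

Mainline cell $i\in[I]$ holds $x_i\in[0,J_i]$ vehicles and its on-ramp holds $q_i\ge0$. The state space is $\mathcal X=[0,J]\times\mathbb R^I_{\ge0}$. The metering command is $u\in\mathcal U=[0,\bar u]$ and the demand is $\lambda(t)$. The vector $\theta=(\beta,v,w,C,\alpha)$ collects turning ratios, free-flow speeds, wave speeds, capacities and capacity drop rates.

Let $d_i=v_ix_i$ if $v_ix_i\le C_i$, and $d_i=\alpha_iC_i$ otherwise. Put

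$$
f_i=\min\Big\{d_i,\ \frac{w_{i+1}}{\beta_i}(J_{i+1}-x_{i+1})\Big\},\qquad h_i(x)=x_i+\beta_{i-1}f_{i-1}-f_i .
$$

With the true parameter $\theta^*$, the ramp flow and the next state are

$$
r_i=\min\{u_i,\ q_i+\lambda_i,\ J_i-h_i(x)\},\qquad x^+=h(x)+r,\qquad q^+=q+\lambda-r. \tag{1}
$$

**Assumption 1.** The jam densities $J$ are known, and $\theta^*$ lies in a known box $\Theta=[\theta^-,\theta^+]$ with $\theta^->0$. Every $\theta\in\Theta$ has $v_i,w_i,\alpha_i,\beta_i\le1$ and, for each $i\ge2$, satisfies $v_i+w_i\le1$ or

$$
C_i/v_i+\beta_{i-1}C_{i-1}/w_i\le J_i. \tag{2}
$$

The true parameter satisfies (2) and $C_1^*/v_1^*<J_1$.

**Remark 1.** Inequality (2) is the normalization of [1] under which an uncongested mainline flows freely. The conditions on all of $\Theta$ are implicit in [1], which applies monotonicity of the CTM to parameters taken from the bounds. The speed bounds in its simulations satisfy $v_i+w_i\le1$.

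### 3.2 Equilibrium analysis

Let $x_i^{\rm crit}=C_i^*/v_i^*$, so that $x^{\rm crit}<J$. For constant $\lambda$, define

$$
f_i^{\rm eq}=\lambda_i+\beta^*_{i-1}f^{\rm eq}_{i-1},\qquad x_i^{\rm unc}=f_i^{\rm eq}/v_i^* .
$$

The demand is *within capacity* if $f^{\rm eq}\le C^*$, that is, if $x^{\rm unc}\le x^{\rm crit}$. This is the constant-demand form of [1, Assumption 1], and it is necessary for bounded queues [1, 10].

## 4 The Set-PC controller

### 4.1 Mixed-monotone embedding

For $\theta,\theta'\in\Theta$, with primes marking the entries of $\theta'$, let

$$
\delta_i(a,b;\theta,\theta')=\begin{cases}\min\{v_ia,\ C_i\},& v_i'b\le C_i,\\ \min\{v_ia,\ \alpha_iC_i\},&\text{otherwise.}\end{cases}
$$

For $x,x'\in[0,J]$, define $H_i(x,x';\theta,\theta')=x_i+A_i-O_i$, where $A_1=0$ and

$$
\begin{aligned}
A_i&=\min\{\beta_{i-1}\,\delta_{i-1}(x_{i-1},x'_{i-1};\theta,\theta'),\ \ w_i(J_i-x_i)\},\\
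O_i&=\min\{\delta_i(x_i,x_i;\theta',\theta),\ \ w'_{i+1}(J_{i+1}-x_{i+1})/\beta_i\}.
\end{aligned} \tag{3}
$$

Note that $H(x,x;\theta^*,\theta^*)=h(x)$.

A *box* is a nonempty set $B=[\underline x,\bar x]\times[\underline q,\bar q]\times[\underline\theta,\bar\theta]\subseteq\mathcal X\times\Theta$. Fix demand bounds $0\le\underline\lambda\le\bar\lambda$. The prediction $\Phi_u(B)$ has the same parameter interval as $B$, and its other endpoints are

$$
\begin{aligned}
\bar x^+&=H(\bar x,\underline x;\bar\theta,\underline\theta)+u,&\qquad \bar q^+&=\bar q+\bar\lambda-u,\\
\underline x^+&=H(\underline x,\bar x;\underline\theta,\bar\theta)+u,&\qquad \underline q^+&=\underline q+\underline\lambda-u .
\end{aligned}
$$

An input $u\in\mathcal U$ is *admissible* for $B$ if $\Phi_u(B)\subseteq\mathcal X\times\Theta$.

**Remark 2.** This is the embedding of [1], with redundant terms removed and one misprint corrected. There, the last outflow is printed as $\delta_I(x_I,x_I;\theta',\theta')$, although the appendix of [1] treats that cell as (3) does. The printed form does not enclose the state. For $I=1$, $C=20$, $\alpha=1/2$, $v\in[0.4,0.5]$, $v^*=0.5$, $x=45$ and $u=0$, it gives the upper bound $27$, whereas $x^+=35$.

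### 4.2 State and parameter estimation

The estimate at time $t$ is a box $B(t)$. We call $(x(t),q(t),\theta^*)$ the *true point*.

**Assumption 2.** The box $B(0)$ contains the true point, and $\lambda(t)\in[\underline\lambda,\bar\lambda]$ for all $t$. If the estimates so far and the prediction $\Phi_{u(t)}(B(t))$ contain their true points, then $B(t+1)$ is a sub-box of that prediction and contains the true point.

The estimator of [1], started from valid bounds, has this property. It overwrites measured coordinates by their true values. It then shrinks the parameter interval to the smallest one containing those of its points that fit the recent data, and $\theta^*$ is such a point.

### 4.3 MPC control law

Fix weights $l\in\mathbb R^{2I}_{>0}$ and a terminal bound $0<x^f\le J$. The queues have no terminal bound. A box is *inside* if $\bar x\le x^f$, and *outside* otherwise. The stage cost is

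$$
\ell(B)=\begin{cases}0,&B\text{ inside},\\ l^\top(\bar x,\bar q),&B\text{ outside}.\end{cases}
$$

It is nondecreasing under inclusion, and every outside box costs at least $c:=\min_{i\in[I]}l_ix_i^f>0$.

A *plan* from $B_0$ is a sequence $u_0,\dots,u_{T-1}$ in which each $u_k$ is admissible for $B_k$, where $B_{k+1}=\Phi_{u_k}(B_k)$, and $B_T$ is inside. Its cost is $\sum_{k=0}^{T-1}\ell(B_k)$. Set-PC applies the first input of any optimal plan from $B(t)$. We denote the optimal cost by $V(t)$. As in [1], a minimizer is taken to exist; Remark 4 removes this requirement.

Requiring $x^f\le J$ loses nothing. Lowering a larger $x_i^f$ to $J_i$ changes neither the costs nor, for $T\ge2$, the optimal first inputs, because $u_{T-1}$ can always be set to zero.

The local law uses the measured queues:

$$
u(t)=q(t)-q(t-1)+u(t-1). \tag{4}
$$

## 5 Properties of the Set-PC controller

Assumption 1 is in force throughout.

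### 5.1 Guaranteed set-membership estimation

**Lemma 1 (nesting).** *The map $H$ takes values in $[0,J]$, is nondecreasing in $(x,\theta)$, and is nonincreasing in $(x',\theta')$. Consequently:*

1. *The input $0$ is admissible for every box.*
2. *If $B'\subseteq B$, then $\Phi_u(B')\subseteq\Phi_u(B)$. Hence a plan from $B$ is a plan from $B'$, at no greater cost.*
3. *If $B$ contains the true point, $\lambda(t)\in[\underline\lambda,\bar\lambda]$, and $u$ is admissible for $B$, then $\Phi_u(B)$ contains the next true point.*

### 5.2 Feasibility

**Lemma 2 (draining).** *There is an integer $N\ge1$ such that, from any box, the predictions under zero input are inside at all steps $k\ge N$.*

We consider terminal bounds that satisfy one of two conditions.

- **(a) No capacity drop.** For each $i\in[I-1]$, either $x_i^f\le x_i^{\rm crit}$ or $\alpha_i^*=1$.
- **(b) Invariance.** If $B$ is inside, then so is $\Phi_0(B)$.

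Since $u\ge0$ only raises $\bar x^+$, condition (b) is the invariance hypothesis of [1, Proposition 3].

**Remark 3.** Example 2 of [1] asserts (b) for every $x^f>0$. However, with the simulation data and initial bounds of [1], the rule suggested after its Theorem 1 gives $x_1^f\approx28.8$ and $x_2^f\approx22.6$. One zero-input step from $[0,x^f]$ raises $\bar x_2$ to about $30$. This box violates (b) but satisfies (a).

Define

$$
M=l^\top(J,\bar\lambda+\bar u),\qquad m=N+1+\lceil 2N^3M/c\rceil,\qquad T_0=mN+1 .
$$

These constants do not depend on the initial state or on its estimate.

**Lemma 3 (closing the ramps).** *Let (a) or (b) hold, let $T\ge T_0$, and let the parameter interval of $B_0$ contain $\theta^*$. Then a plan from $B_0$ exists. For every optimal plan there is $s\in[T]$ such that the inputs $u_0,\dots,u_{s-1},0,0,\dots$ keep the prediction inside at all steps $k\ge s$.*

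### 5.3 Stability

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $T\ge T_0$.*

1. *Suppose that $x^f>0$ satisfies (a) or (b). From every initial state, the Set-PC problem is feasible at all times, and $B(t)$ is outside for at most $V(0)/c$ values of $t$. In particular, $x(K)\le\bar x(K)\le x^f$ for some $K\le V(0)/c$.*
2. *Suppose that the demand is constant and within capacity, and that $0<x^f\le x^{\rm unc}$. Then (a) holds, so part 1 applies. If (4) is used from any time $K$ with $x(K)\le x^f$, then*
$$
x(t)\le x^{\rm unc}\quad\text{and}\quad q(t)=q(K)\qquad\text{for all }t\ge K .
$$
*In particular, $\sup_t\|(x(t),q(t))\|<\infty$.*

Part 2 is the maximal throughput statement of [1]. When $K=0$, the law (4) uses the preceding step of (1), whose command may be arbitrary.

**Remark 4.** The dynamics are discontinuous, so a minimizer need not exist. The proof also covers plans whose cost is within a fixed $\varepsilon<c$ of the infimum $V(t)$. Lemma 3 holds for them because (5) below has margin $c$. The right side of (6) gains $\varepsilon$, and entry occurs by time $V(0)/(c-\varepsilon)$.

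## 6 The restriction on the terminal box

In [1, Theorem 1], the horizon is fixed before the initial state, and $x^f>0$ is arbitrary in the entry statement. The following example shows that this is too general.

**Proposition 1.** *Let $I=2$, let the state, parameters and demand be known exactly, and take*

$$
\begin{gathered}
\beta_1=\tfrac12,\quad v=(\tfrac1{10},1),\quad w=(1,1),\quad C=(8,2),\quad\alpha=(\tfrac14,1),\quad J=(100,6),\\
\lambda=(0,2),\quad\bar u=(2,2),\quad l=(1,1,1,2),\quad x^f=(100,3).
\end{gathered}
$$

*Assumptions 1 and 2 hold, and the demand is within capacity. For every $T\ge12$ and all sufficiently large $Q$, the state $x=(100,6)$, $q=(2T-24,\,Q)$ is a fixed point of Set-PC, for every choice of optimal plan. The terminal box is therefore never reached.*

In this example, cell 2 can stay below its bound only while the capacity drop in cell 1 persists. The vehicles available to sustain that drop last one step less than the horizon requires. The optimal plan therefore waits one step, and it does so again at every time.

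## 7 Conclusion and Future Work

Nesting and draining suffice to prove finite-time entry under Set-PC for terminal boxes that are invariant or free of capacity drop. Bounded queues follow for constant demand within capacity and a positive box below the uncongested equilibrium. Proposition 1 rules out the extension to all boxes with a horizon independent of the initial state. We have not characterized the remaining boxes, nor considered horizons chosen after the initial state.

## Appendix

### A.1 Proof of Lemma 1

By (3), $0\le(1-v_i')x_i\le H_i\le x_i+w_i(J_i-x_i)\le J_i$.

The function $\delta_i(a,b;\theta,\theta')$ is nondecreasing in $(a,\theta)$ and nonincreasing in $(b,\theta')$. Every claimed monotonicity can therefore be read off (3), except that of $H_i$ in $x_i$. Raising the $x_i$ in the second slot of $\delta_i$ can only raise $H_i$. With that slot frozen, the dependence on $x_i$ has the form

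$$
z\mapsto z+\min\{a,\,w_i(J_i-z)\}-\min\{v_i'z,\,b\},\qquad a\le\beta_{i-1}C_{i-1},\quad b\le C_i',
$$

where the first minimum is absent for $i=1$. This function is continuous and piecewise linear, with slopes among $1$, $1-w_i$, $1-v_i'$ and $1-w_i-v_i'$. The first three are nonnegative. The last occurs only where

$$
J_i-\beta_{i-1}C_{i-1}/w_i<z<C_i'/v_i' .
$$

Since $\Theta$ is a box, one of its points has the entries $\beta_{i-1},C_{i-1},w_i,C_i',v_i'$. By Assumption 1, either this range is empty or the slope is nonnegative.

Items 1 and 2 follow directly. For item 3, apply item 2 to the box consisting of the true point. This gives $(h(x)+u,\ q+\lambda-u,\ \theta^*)\in\Phi_u(B)\subseteq\mathcal X\times\Theta$. Hence $r=u$ in (1), and this is the next true point. ∎

### A.2 Proof of Lemma 2

Let $p^0=J$ and $p^{k+1}=H(p^k,0;\theta^+,\theta^-)$. By Lemma 1, $p^k$ decreases to a limit $p$ and bounds the upper corner $\bar x_k$ of every zero-input prediction. Since $x^f>0$, it suffices to show that $p=0$.

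Suppose that $p\ne0$. Consider the cells with $p_i>0$ whose inflow $A_i$ tends to zero along this sequence. The first cell with $p_i>0$ is one of them, since $A_1=0$ and $A_i\le p^k_{i-1}$. Let $i$ be the last of them.

Because $p_i^k$ converges, $O_i\to0$ as well. The first term of $O_i$ is at least $\min\{v_i^-p_i,\alpha_i^-C_i^-\}>0$, so $i<I$ and $p_{i+1}=J_{i+1}$. But then $p_{i+1}>0$ and $A_{i+1}\to0$, contradicting the choice of $i$. ∎

### A.3 Proof of Lemma 3

The zero input is a plan, by Lemmas 1 and 2. Under (b), take $s=T$.

Assume (a). Along any plan, $L_k=l^\top(\bar x_k,\bar q_k)$ changes by at most $M$ per step. The zero plan therefore costs at most $N(L_0+NM)$. Split the steps $1,\dots,mN$ into $m$ consecutive windows of length $N$. A plan with an outside step in every window pays at least $L_0-N^2M$ in each of the first $N$ windows and at least $c$ in each of the others. Its cost is thus at least

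$$
N(L_0-N^2M)+(m-N)c\ \ge\ N(L_0+NM)+c. \tag{5}
$$

Hence an optimal plan is inside throughout some window $[s:s+N-1]$.

Let $G(x)=H(x,0;\bar\theta,\underline\theta)$, with the parameter bounds of $B_0$. The lower corner $\underline x$ affects $\bar x^+$ only through the tests $\underline v_i\underline x_i\le\bar C_i$, $i<I$. By (a), within the window each test either holds or is irrelevant because $\bar\alpha_i=1$. So $\bar x_{k+1}=G(\bar x_k)+u_k\ge G(\bar x_k)$ there.

Now close the ramps from step $s$, and call the resulting upper corners $y_k$. Then $y_s=\bar x_s$, and Lemma 1 gives $y_{k+1}\le G(y_k)$. As $G$ is nondecreasing, $y_k\le\bar x_k\le x^f$ throughout the window. For $k\ge s+N$, Lemma 2 gives $y_k\le x^f$. ∎

### A.4 Proof of Theorem 1

*Part 1.* By induction, Lemma 3, Lemma 1(3) and Assumption 2 show that at every time a plan exists, $B(t)$ contains the true point, and $B(t+1)\subseteq\Phi_{u(t)}(B(t))$.

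Let $u_k$ and $B_k$ be the optimal inputs and predictions at time $t$, and take $s$ from Lemma 3. The $T$ inputs $u_1,\dots,u_{s-1},0,\dots,0$ form a plan from $B_1$ with cost $\sum_{k=1}^{s-1}\ell(B_k)$. By Lemma 1(2), they also form a plan from $B(t+1)\subseteq B_1$, at no greater cost. Therefore

$$
0\le V(t+1)\le V(t)-\ell(B(t)). \tag{6}
$$

Each time at which $B(t)$ is outside lowers $V$ by at least $c$, which proves part 1.

*Part 2.* Condition (a) holds because $x^f\le x^{\rm unc}\le x^{\rm crit}$. Suppose that $t\ge K$ and $x(t)\le x^{\rm unc}$.

By (1) and (4), $u(t)=\lambda+u(t-1)-r(t-1)\ge\lambda$. Since $x(t)<J$, the third term in (1) was not the minimum at time $t-1$. So for each $i$, either $u_i(t)=\lambda_i$ or $q_i(t)=0$. In both cases, $\min\{u_i(t),\,q_i(t)+\lambda_i\}=\lambda_i$.

On $[0,x^{\rm crit}]$, inequality (2) gives $f_i=v_i^*x_i$, so

$$
h_i(x)=(1-v_i^*)x_i+\beta^*_{i-1}v^*_{i-1}x_{i-1}.
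$$

The coefficients are nonnegative, whence $h(x(t))+\lambda\le h(x^{\rm unc})+\lambda=x^{\rm unc}<J$. Thus $r(t)=\lambda$, $x(t+1)\le x^{\rm unc}$ and $q(t+1)=q(t)$. Induction on $t$ completes the proof. ∎

### A.5 Proof of Proposition 1

All boxes are points. We index predictions by $k$ in parentheses, and step $k$ is outside exactly when $x_2(k)>3$. Put $R=x_1+q_1$ and $g=\min\{d_1/2,\ 6-x_2\}$, where $d_1=2$ if $x_1>80$ and $d_1=x_1/10$ otherwise. Then

$$
R^+=R-2g,\qquad x_2^+=\max\{x_2-2,0\}+g+u_2 .
$$

Initially $g=0$. Every plan therefore has $u_1(0)=0$ and $R(1)=R(0)=2T+76$, and steps $0$ and $1$ are outside.

*A reference plan.* Take $u_2=(2,0,0,\dots)$ and $u_1=\min\{2g,q_1\}$. Then $x_1=\min\{100,R\}\ge82$ up to step $T-1$, and $x_2$ runs through $6,6,4,3,2,1,1,\dots$. This plan has three outside steps. For fixed $T$, any outside step of any plan costs $2Q+O(1)$. So for large $Q$ it suffices to consider plans with at most three outside steps.

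*Such a plan keeps cell 1 congested.* If $60<x_1\le80$, then $x_2^+\ge\min\{x_1/20,4\}>3$. Moreover, $x_1$ falls by at most $2$ per step above $80$, and by at most $8$ otherwise. To reach $60$ it must therefore spend three steps in $(60,80]$, which would add three outside steps. Hence $x_1>60$ up to step $T-1$, and the terminal constraint forces $x_1(T-1)>80$.

*Such a plan waits.* We now have $g\ge1$ whenever $x_2\le5$. If $x_2(k)\le5$ for all $k\in[T-2]$, then $R(T-1)\le R(1)-2(T-2)=80$, a contradiction. So $x_2(k)>5$ for some $k\in[T-2]$. Steps $k$ and $k+1$ are then outside, which forces $k=1$.

Thus $a:=u_2(0)\in(1,2]$, $g(1)=2-a$ and $x_2(2)=4+u_2(1)$. Step $3$ must be inside, so $u_2(1)=0$. Adding the costs of steps $0$, $1$ and $2$ gives

$$
3R(0)+6Q+22-a .
$$

The reference plan is therefore optimal, and every optimal plan starts with $u(0)=(0,2)=\lambda$. This input leaves the state unchanged. ∎
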